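# Regret Against Rental Schedules: An Easy–Hard–Easy Transition for Rental Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online caching with a cache of size $C$ that is rented slot by slot. Existing regret bounds for this problem use a benchmark that either always rents or never rents. We let the benchmark use short-term contracts too: it keeps one set of files and rents during $K$ periods of its choice. We show that the minimax regret over $T$ slots is $\Theta(\sqrt{(C+K)T})$. We then give a polynomial-time policy with regret $O(\sqrt{CT}+\sqrt{KT}\log(2+\min\{T,C^2\}/K))$ for every library size. This is order-optimal when $K$ is slightly below $C$, and again when $K\ge C^2$. In between, we prove that low-degree policies must pay the logarithm. If random constraint satisfaction problems are hard to refute, no polynomial-time policy can remove it.**

## I. Introduction

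Content providers reduce latency by storing popular files near their users. When popularity is unknown, choosing these files is an online learning problem. For a dedicated cache of size $C$, the optimal regret over $T$ adversarial requests is of order $\sqrt{CT}$ [2], [3].

Prakash, Karamchandani and Moharir [1] introduced a version in which the cache is rented through short-term contracts. A policy decides in each slot whether to rent and what to store. Their policy R-FTPL has regret $O(\sqrt T)$ against the best static decision.

A static benchmark makes no use of short-term contracts. Suppose that demand concentrates on the same files every evening and is diffuse during the day. Renting throughout may lose money, while renting in the evenings is profitable. A policy that never rents then has zero static regret.

We therefore ask what it costs to compete with *the best set of files together with the best schedule of $K$ rental periods*. Standard tracking methods pay to learn the files again in every period, which gives regret $O(\sqrt{CKT})$. We show that the files need to be learned only once. Whether the optimal rate can be reached efficiently depends on how $K$ compares with $C$ and $C^2$.

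### A. Our Contributions

- We show that the minimax regret is $\Theta(\sqrt{(C+K)T})$. Thus the benchmark can be given up to $C$ rental periods without changing the order of the regret. In contrast, the policies of [1] have linear regret already for $K=1$.
- We give a polynomial-time policy whose regret is at most a logarithmic factor larger. The factor multiplies only $\sqrt{KT}$, does not depend on the library size, and disappears when $K\ge C^2$.
- We prove two lower bounds for this factor. The first is unconditional and applies to policies of low polynomial degree. The second applies to all polynomial-time policies, under a hypothesis on random constraint satisfaction problems (CSPs).

### B. Related Work

Time-varying rental schedules serve as benchmarks in service hosting [4], where there is no set of files to learn. For our problem, online gradient descent [5] gives $O(\sqrt{CKT})$ in polynomial time. Tracking with long-term memory [6], [7] gives $O(\sqrt{T(C\log(eL/C)+K\log(eT/K))})$ for a library of size $L$, but it needs one expert per cache configuration.

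The closest algorithmic work is that of Herbster, Pasteris and Tse [7]. For kernel classification, they use matrix prediction to obtain, in polynomial time, a bound that is additive in the model complexity and the number of switches, up to logarithmic factors in $T$. They conjecture that the $\log T$ terms are unnecessary. In our setting we remove all logarithms and study when this can be done efficiently. Computational gaps based on planted cliques are known for long-term memory with exp-concave losses [8] and for online local learning [9]. Our gap arises with linear rewards and a benchmark that alternates between one unknown action and doing nothing.

We use several existing ideas. The removal of constraints is due to Cutkosky and Orabona [10], and the log-determinant regularizer follows Christiano [11]. Semidefinite relaxations appear in online prediction in [12], [13], and as certificates for fourth moments in [14].

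Our logarithm is that of the Rademacher–Menshov inequality. A 4-wise independent walk with $m$ steps has expected maximum $O(\sqrt m)$ [15], whereas a pairwise independent walk can reach order $\sqrt m\log m$ [16]. Our lower bounds combine the latter walks with the low-degree method [17], and with reductions from refutation to learning in the style of [18], [19].

## II. System Setup

We use the model of [1] and change only the benchmark. Logarithms are natural. Implied constants are absolute unless stated otherwise.

### A. Cache Configuration

The library has $L$ files, and the cache holds at most $C$ of them. An action is a vector in
$$\mathcal Y'=\{0\}\cup\{(y,1):y\in\{0,1\}^L,\ \|y\|_1\le C\},$$
whose last coordinate indicates renting. The convex hull of this set is
$$\overline{\mathcal Y}=\Big\{(y,\rho):0\le y_i\le\rho\le1,\ \sum_i y_i\le C\rho\Big\}.$$
To play an action with mean $(y,\rho)$, rent with probability $\rho$ and select files by systematic sampling [20] with inclusion probabilities $y_i/\rho$.

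### B. File Requests and Caching Policy

An oblivious adversary fixes requests $x_1,\dots,x_T\in[L]$. In slot $t$, a possibly randomized policy chooses $y'_t\in\mathcal Y'$ and then observes $x_t$, whether or not it has rented. We treat only adversarial requests, because under i.i.d. requests no fixed schedule beats the best constant one in expectation.

### C. Reward and Rent Cost

A hit earns one unit, and renting costs $P\in(0,1)$ per slot. With $x'_t=(e_{x_t},-P)$, the net utility in slot $t$ is $\langle y'_t,x'_t\rangle$.

### D. Performance Metric

For $1\le K\le T$, let $\mathcal A_K$ be the family of unions of at most $K$ intervals of $[T]$. The regret of a policy $\pi$ is
$$\mathcal R^\pi_K(T)=\sup_{x_1,\dots,x_T}\Big\{\max_{u\in\mathcal Y',\,A\in\mathcal A_K}\sum_{t\in A}\langle u,x'_t\rangle-\sum_{t=1}^T\mathbb E\langle y'_t,x'_t\rangle\Big\}.$$
Requiring $A=[T]$ recovers the regret of [1]. A *polynomial-time policy* is a single algorithm that is given the parameters and runs in time polynomial in $L$ and $T$.

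## III. Policies

We present two policies. Each produces an unconstrained *forecast* $w_t\in\mathbb R^{L+1}$, which Algorithm 1 turns into an action. Let $\operatorname{dist}(w)$ be the $\ell_\infty$ distance from $w$ to $\overline{\mathcal Y}$.

> **Algorithm 1** Common loop
>
> **for** $t=1$ to $T$ **do**
> 1. Compute $w_t$ from $z_1,\dots,z_{t-1}$.
> 2. Play an action with mean $\bar y_t\in\arg\min_{y\in\overline{\mathcal Y}}\|y-w_t\|_\infty$.
> 3. Observe $x_t$, and choose a subgradient $g_t$ of $\operatorname{dist}$ at $w_t$.
> 4. Set $z_t=(x'_t-2g_t)/8$.
>
> **end for**

### A. Rent by Exponential Weights (R-EW)

This policy takes exponential time. Each $v\in\{\pm1\}^{L+1}$ keeps its own renting probability,
$$r^v_1=0,\qquad r^v_{t+1}=\Pi_{[0,1]}\big(r^v_t+\alpha\langle v,z_t\rangle\big),\qquad \alpha=\sqrt{8K/T},$$
where $\Pi$ denotes projection. Its score is $\Gamma_t(v)=\sum_{s\le t}r^v_s\langle v,z_s\rangle$. The forecast $w_t$ is the average of the vectors $r^v_t v$ with weights proportional to $\exp(\eta\Gamma_{t-1}(v))$, where $\eta=\sqrt{8(C+1)/T}$.

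### B. Rent by Log-Determinants (R-LD)

This policy replaces a distribution over file sets by a matrix of relaxed moments. For $d\in\{1,2\}$, put $p=2d$. Let $\mathcal Q_d$ be the set of matrices $Q=I+M$, with rows and columns indexed by $[L+1]^d$, such that:

- $M\succeq0$, and the entries of $M$ are invariant under all permutations of their $2d$ indices;
- the diagonal entries of $M$ are at most $1$, and $\operatorname{tr}M\le(C+1)^d$.

Write $\|\xi\|_Q=(\xi^\top Q\xi)^{1/2}$ and $N_Q(Z)=\|Z^{\otimes d}\|_Q^{1/d}$. Note that $N_Q(Z)^p$ is linear in $Q$.

A *scale* is a power of two $\ell$ with $1\le\ell\le T/K$. Its *cells* are the intervals $\{(j-1)\ell+1,\dots,j\ell\}$ contained in $[T]$. At scale $\ell$ we use fourth moments ($d=2$) if $\ell\le T/C^2$, and second moments ($d=1$) otherwise. Set
$$\theta=\theta_\ell=\max\Big\{\Big(\frac{T\ell^{d-1}}K\Big)^{1/p},\Big(\frac{C^d\ell}K\Big)^{1/2}\Big\},\qquad \eta=10^{-8}\frac\theta\ell,\qquad b=5\sqrt\ell,$$
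and let $\phi(q)=(\theta^p+q)^{1/p}-\theta$. For a cell $J$ and $0\le t\le T$, define
$$Z_{J,t}=\sum_{s\in J,\,s\le t}z_s,\qquad a_{J,t}=1+\frac{|\{s\in J:s>t\}|}{\ell},\qquad q_{J,t}(Q)=a_{J,t}\big(N_Q(Z_{J,t})^p+b^p\big).$$
The objective at this scale is the concave function
$$G_t(Q)=\sum_J\phi\big(q_{J,t}(Q)\big)+\frac1\eta\log\det Q .$$
All cells of a scale share one matrix $Q$. This is how information about the files passes from one rental period to the next.

> **Algorithm 2** R-LD forecast in slot $t$
>
> **for** each scale $\ell$ **do**
> 1. If $\theta_\ell>\ell$, or no cell of this scale contains $t$, set $w^\ell_t=0$.
> 2. Otherwise, let $J$ be the cell containing $t$, and set
> $$Q_t=\arg\max_{Q\in\mathcal Q_d}G_{t-1}(Q),\qquad w^\ell_t=a_{J,t}\,\phi'\big(q_{J,t-1}(Q_t)\big)\,\nabla (N_{Q_t}^p)(Z_{J,t-1}).$$
>
> **end for**
>
> **return** $w_t=\sum_\ell w^\ell_t$

## IV. Main Results

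### A. Unrestricted Policies

**Theorem 1.** *Against schedules with $K$ rental periods, the following hold.*

*(a) If $L\ge C/P$ and $T\ge C$, every policy $\pi$ satisfies*
$$\mathcal R^\pi_K(T)\ge c_P\sqrt{(C+K)T},$$
*where $c_P>0$ depends only on $P$.*

*(b) For fixed $C$, $P$ and $L>C/P$, the policies R-LFU and R-FTPL of [1] have $\mathcal R_1(T)=\Omega(T)$, with a constant depending on these parameters.*

*(c) For all parameters,*
$$\mathcal R^{\text{R-EW}}_K(T)\le8\sqrt{(C+K+1)T}.$$

Parts (a) and (c) determine the minimax regret, up to a constant factor, for each fixed rent. Part (b) shows that optimal static regret gives no protection against even one rental period.

### B. Efficient Policies

We need two definitions. A function of the requests has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ requests. A policy has *degree less than $D$* if every coordinate of every mean action $\mathbb E[y'_t]$ has degree at most $D-1$.

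Next, let $f$ be a Boolean predicate of fixed arity. A random constraint applies $f$ to distinct, uniformly chosen variables with independent uniform signs. We say that $f$ *supports 3-wise uniformity* if some distribution on its satisfying strings is uniform on every three coordinates.

**Hypothesis $H(\gamma)$**, for $1\le\gamma<2$. Let $f$ support 3-wise uniformity, and consider instances with $n$ variables and $\lceil n^\gamma\rceil$ constraints. No randomized polynomial-time algorithm does both of the following with probability $1-o(1)$:

- it accepts any given instance in which half of the constraints can be satisfied;
- it rejects an instance made of independent random constraints.

The case $\gamma=1$ follows from the random CSP hypothesis of Barak, Kindler and Steurer [21], taken to include randomized algorithms. For every $\gamma<2$, sum-of-squares refutations of these instances are known to need degree $\widetilde\Omega(n^{2-\gamma})$ [22, Theorem 1.2].

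**Theorem 2.** *Let $\Lambda(s)=\log(2+\min\{T,s^2\}/K)$.*

*(a) R-LD can be implemented in polynomial time, and for all parameters*
$$\mathcal R^{\text{R-LD}}_K(T)=O\big(\sqrt{CT}+\sqrt{KT}\,\Lambda(C)\big).$$

*(b) Let $P=1/2$, $L=2C$ and $T\ge C$. Every policy $\pi$ of degree less than $D$ satisfies*
$$\mathcal R^\pi_K(T)=\Omega\big(\sqrt{CT}+\sqrt{KT}\,\Lambda(C/D)\big).$$

*(c) Let $P=1/2$ and $L=2C$, and assume $H(\gamma)$. There is an absolute constant $c>0$ with the following property. For every sufficiently large power of four $m$, there is an integer $k$ such that, with $K=k\lceil C^\gamma\rceil$ and $T=mK$, every polynomial-time policy $\pi$ satisfies*
$$\mathcal R^\pi_K(T)\ge c\sqrt{KT}\log(T/K)$$
*for infinitely many $C$.*

Part (a) attains the minimax rate when $K\le C/\log^2(2C)$ and when $K\ge C^2$. At $K=C$, it improves the tracking bound $O(C\sqrt T)$ to $O(\sqrt{CT}\log (2C))$.

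Part (b) recovers the whole formula of part (a), with $C/D$ in place of $C$ inside the logarithm. For example, take $K=C^\gamma$ with fixed $1\le\gamma<2$, and $T\ge C^2$. Then policies of degree $C^{o(1)}$ lose a factor of order $\log C$.

Part (c) matches part (a) at parameters where the minimax regret is $O(\sqrt{KT})$. Under $H(1)$, therefore, no polynomial-time policy is within a constant factor of minimax. If $H(\gamma)$ holds for all $\gamma<2$, the exponent $2$ at which the gap closes cannot be lowered.

The two lower bounds have different limits. Low degree is a standard proxy for efficiency, but it does not cover all polynomial-time policies. Part (c) covers them all, but it is conditional and treats only an arbitrarily large constant ratio $T/K$. We have not optimized the constants in R-LD.

*Remark.* Neither upper bound needs $K$ in advance. Run copies with $K=\min\{2^j,T\}$ for $0\le j\le\lceil\log_2T\rceil$. Combine their mean actions by exponential weights with prior proportional to $2^{-j}$ and rate $T^{-1/2}$ [23]. This adds $O(\sqrt T\log(2K))$ to the regret, so the same orders hold for all $K$ simultaneously.

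## V. Proofs

### A. Proof of Theorem 1(a)

Let $W$ be a sum of independent centered variables in $[-1,1]$, with total variance $s$. Then $\mathbb EW^4\le3s^2+s$, and Hölder's inequality gives
$$2\,\mathbb EW_+=\mathbb E|W|\ge s/\sqrt{3s+1}.\tag{1}$$

Put $n=\lfloor C/P\rfloor$. Draw i.i.d. requests with mass $P/C$ on each of the files $1,\dots,n$, and any remaining mass on file $n+1$. Every set of $C$ files has mass at most $P$, so every policy has expected utility at most zero. It remains to bound the expected utility of the benchmark from below. The constant $c_P$ may change from line to line.

First, store files $1,\dots,C$, take $K$ disjoint intervals of length $\lfloor T/K\rfloor$, and rent in the profitable ones. By (1), this earns at least $c_P\sqrt{KT}$.

Second, pair files as in [3]. Let $j=\min\{C,n-C\}$ and rent throughout. For each $i\le j$, store the more requested of the files $i$ and $C+i$. Also store files $j+1,\dots,C$. The difference of counts in each pair has variance $2PT/C\ge2P$, so by (1) this earns at least $c_Pj\sqrt{T/C}$.

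Since $j+1\ge(1-P)C$ and $\sqrt{KT}\ge\sqrt{T/C}$, the average of the two bounds proves the claim. ∎

### B. Proof of Theorem 1(b)

Let $X_t=\sum_{s<t}x'_s$ and $\Psi(X)=\max_{u\in\mathcal Y'}\langle u,X\rangle$. Both policies play a maximizer for $X_t+\eta_t\zeta$. Here $\zeta$ is a standard Gaussian vector, and $\eta_t=O(\sqrt t)$ is nondecreasing (zero for R-LFU). Hence
$$\langle y'_t,x'_t\rangle\le\Psi(X_{t+1}+\eta_t\zeta)-\Psi(X_t+\eta_t\zeta).$$
The function $\Psi$ is nonnegative and 1-Lipschitz in $\ell_1$. Summing over $t$ shows that the total utility is at most $\Psi(X_{T+1})+2\eta_T\|\zeta\|_1$.

Put $\epsilon=P-C/L$. Request the files in cyclic order, except that the last $\lfloor\epsilon T\rfloor$ requests are all for file 1. Then $\Psi(X_{T+1})\le C$, while a single rental period earns $(1-P)\lfloor\epsilon T\rfloor$. ∎

### C. Proof of Theorem 1(c)

**Lemma 1.** *For arbitrary forecasts, $\|z_t\|_1\le1/2$, and the regret of Algorithm 1 against $(u,A)$ is at most*
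$$8\Big(\sum_{t\in A}\langle u,z_t\rangle-\sum_{t=1}^T\langle w_t,z_t\rangle\Big).$$

*Proof.* We have $\|x'_t\|_1\le2$ and $\|g_t\|_1\le1$, which gives the first claim. For $u_t\in\overline{\mathcal Y}$, convexity gives $0\ge\operatorname{dist}(w_t)+\langle g_t,u_t-w_t\rangle$. Therefore
$$\langle x'_t,u_t-\bar y_t\rangle\le\langle x'_t,u_t-w_t\rangle+2\operatorname{dist}(w_t)\le8\langle z_t,u_t-w_t\rangle .$$
Take $u_t=\mathbf 1_A(t)u$ and sum over $t$. ∎

*Proof of Theorem 1(c).* For $\rho\in\{0,1\}$, the update of $r^v_t$ gives
$$(\rho-r^v_t)\langle v,z_t\rangle\le\frac{(r^v_t-\rho)^2-(r^v_{t+1}-\rho)^2}{2\alpha}+\frac\alpha8 .$$
Sum over the maximal runs on which $\rho=\mathbf 1_A(t)$ is constant. The telescoping term is at most zero on an initial run of zeros. It is at most $1/(2\alpha)$ on each of the other runs, of which there are at most $2K$. With $Z=\sum_{t\in A}z_t$, we obtain
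$$\Gamma_T(v)\ge\langle v,Z\rangle-\sqrt{KT/2}\qquad\text{for all }v.$$

Let $v$ be uniform on $\{\pm1\}^{L+1}$. Applying Hoeffding's lemma in each slot gives
$$\sum_t\langle w_t,z_t\rangle+\frac{\eta T}8\ge\frac1\eta\log\mathbb E_ve^{\eta\Gamma_T(v)}\ge\frac1\eta\sum_i\log\cosh(\eta Z_i)-\sqrt{KT/2}.$$
Now $\log\cosh s\ge\max\{0,s-1\}$, and $u$ has at most $C+1$ ones. So the first term on the right is at least $\langle u,Z\rangle-(C+1)/\eta$. By Lemma 1, the regret is at most
$$8\big(\sqrt{KT/2}+\sqrt{(C+1)T/2}\big)\le8\sqrt{(C+K+1)T}.\qquad∎$$

### D. Proof of Theorem 2(a)

The lemmas in this subsection hold for every sequence with $\|z_t\|_1\le1/2$.

**Lemma 2.** *For $Q\in\mathcal Q_d$, the function $N_Q$ is a norm and $N_Q(z_t)\le1$. If $d=2$, then also $\|Z\otimes Z'\|_Q\le N_Q(Z)N_Q(Z')$.*

*Proof.* Let $d=2$. The symmetry of $M$ and two applications of Cauchy–Schwarz give
$$\|Z\otimes Z'\|_Q^2=\|Z\|_2^2\|Z'\|_2^2+(Z\otimes Z)^\top M(Z'\otimes Z')\le\|Z\otimes Z\|_Q\|Z'\otimes Z'\|_Q .$$
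Expanding $(Z+Z')^{\otimes2}$ now yields the triangle inequality for $N_Q$. For $d=1$, the norm property is immediate. In both cases $N_Q(e_i)^p\le2$, so $N_Q(z_t)\le\sqrt2\|z_t\|_1\le1$. ∎

In the next three lemmas, fix a scale with $\theta\le\ell$ and a slot $t$ in a cell $J$. Write $Z=Z_{J,t-1}$, $z=z_t$, $a=a_{J,t-1}$ and $a_+=a-1/\ell$, so that $1\le a_+\le a\le2$. As functions of $Q$, write
$$N=N_Q(Z),\quad q=q_{J,t-1},\quad q_+=q_{J,t},\quad h=\phi(q_+)-\phi(q),\quad\beta=\frac q{\theta^p+q}.$$
Thus $G_t=G_{t-1}+h$. Put $\beta_t=\beta(Q_t)$. We show that the decrease of $a$ creates a negative term that pays for the movement of the maximizer.

**Lemma 3.** $h(Q_t)\le\langle w^\ell_t,z\rangle-\theta\beta_t/(16\ell)$.

*Proof.* Evaluate everything at $Q=Q_t$, and let
$$E=N_Q(Z+z)^p-N^p-\langle\nabla (N_Q^p)(Z),z\rangle .$$
If $d=1$, then $E\le1$. If $d=2$, Lemma 2 gives
$$E=2(Z\otimes Z)^\top Q(z\otimes z)+\|Z\otimes z+z\otimes Z+z\otimes z\|_Q^2\le2N^2+(2N+1)^2\le8N^2+3 .$$
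In both cases $E\le(N^p+b^p)/(4\ell)$. For $d=2$ this uses $32\ell N^2\le N^4+256\ell^2$ and $b^4=625\ell^2$. Consequently,
$$q_+-q=a_+\langle\nabla (N_Q^p)(Z),z\rangle+a_+E-\frac{N^p+b^p}\ell\le a_+\langle\nabla (N_Q^p)(Z),z\rangle-\frac q{4\ell}.$$
By concavity, $h\le\phi'(q)(q_+-q)$. Finally, $q\phi'(q)=\beta(\theta^p+q)^{1/p}/p\ge\theta\beta/4$. ∎

**Lemma 4.** *Let $B=345$. If $Q\in\mathcal Q_d$ and $-Q\preceq H\preceq Q$, the derivative $\dot h$ of $h$ at $Q$ in direction $H$ satisfies $|\dot h|\le B\sqrt{\beta(Q)}$.*

*Proof.* Put $\nu=q^{1/p}$. Since $N\le\ell$, we have $\max\{N,5\}\le\nu\le9\ell$. Let $\xi=Z^{\otimes d}$ and $\xi_+=(Z+z)^{\otimes d}$. Lemma 2 gives $\|\xi_+\pm\xi\|_Q\le(N+1)^d\pm N^d$. Hence
$$|\xi_+^\top H\xi_+-\xi^\top H\xi|\le\|\xi_+-\xi\|_Q\|\xi_++\xi\|_Q\le(N+1)^p-N^p\le7\nu^{p-1}.$$
The same bound holds with $Q$ in place of $H$. Since $\dot q=a\,\xi^\top H\xi$ and $\dot q_+=a_+\xi_+^\top H\xi_+$, we obtain
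$$|\dot q|\le q,\qquad \max\{|\dot q_+-\dot q|,\ |q_+-q|\}\le14\nu^{p-1}+\nu^p/\ell\le23\nu^{p-1}.$$

The quantity $(N^p+b^p)^{1/p}$ is at least 5, and it changes by at most 1 when $Z$ is replaced by $Z+z$. Thus $q_+\ge\frac12(\frac45)^4q\ge q/5$. For $s\ge q/5$, we have $\phi'(s)\le5\phi'(q)$ and $|\phi''(s)|\le25\phi'(q)/q$. Therefore
$$|\dot h|\le\phi'(q_+)|\dot q_+-\dot q|+|\phi'(q_+)-\phi'(q)|\,|\dot q|\le690\,\phi'(q)\nu^{p-1}=\frac{690}p\beta^{1-1/p}\le B\sqrt\beta.\qquad∎$$

**Lemma 5.** *Let $\Phi_t=\max_{\mathcal Q_d}G_t$. Then $\Phi_t\le\Phi_{t-1}+\langle w^\ell_t,z_t\rangle$.*

*Proof.* Fix $Q\in\mathcal Q_d$. Let $\lambda_i$ be the eigenvalues of $Q_t^{-1/2}QQ_t^{-1/2}$, and let $\delta=\max_i|\log\lambda_i|$. First-order optimality of $Q_t$ and concavity of the sum over cells give
$$G_{t-1}(Q)\le\Phi_{t-1}-\frac1\eta\sum_i(\lambda_i-1-\log\lambda_i)\le\Phi_{t-1}-\frac{\min\{\delta,\delta^2\}}{3\eta}.\tag{2}$$
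The last step uses $e^\delta-1-\delta\ge e^{-\delta}-1+\delta\ge\min\{\delta,\delta^2\}/3$.

Consider the segment $Q(s)=Q_t+s(Q-Q_t)$ for $0\le s\le1$, which lies in $\mathcal Q_d$. Simultaneous diagonalization shows that $\pm(Q-Q_t)\preceq\kappa(s)Q(s)$, where
$$\kappa(s)=\frac{e^\delta-1}{1+s(e^\delta-1)}+\frac{1-e^{-\delta}}{1-s(1-e^{-\delta})},\qquad\int_0^1\kappa(s)\,ds=2\delta .$$
Also $Q(s)\preceq e^\delta Q_t$, so $\beta(Q(s))\le\min\{1,e^\delta\beta_t\}$. Integrating Lemma 4 along the segment gives
$$h(Q)-h(Q_t)\le2B\delta\min\{1,e^{\delta/2}\sqrt{\beta_t}\}.\tag{3}$$

If $\delta\ge1$, the right side of (3) is at most $\delta/(3\eta)$, because $\eta\le10^{-8}$. If $\delta<1$, it is at most
$$4B\delta\sqrt{\beta_t}\le\frac{\delta^2}{3\eta}+12B^2\eta\beta_t.$$
In either case, adding (2) and (3) gives
$$G_t(Q)\le\Phi_{t-1}+h(Q_t)+12B^2\eta\beta_t .$$
Since $12B^2\eta\le\theta/(16\ell)$, Lemma 3 completes the proof. ∎

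**Lemma 6.** *For every scale $\ell$, every $u\in\mathcal Y'$ and every family $\mathcal J$ of at most $2K$ cells of that scale,*
$$\sum_{J\in\mathcal J}\langle u,Z_{J,T}\rangle-\sum_{t=1}^T\langle w^\ell_t,z_t\rangle\le O(K\theta_\ell).$$

*Proof.* If $\theta>\ell$, the forecasts vanish and each cell contributes at most $\theta$. Suppose now that $\theta\le\ell$.

The matrix $Q_u=I+u^{\otimes d}(u^{\otimes d})^\top$ belongs to $\mathcal Q_d$ and satisfies $N_{Q_u}(Z)\ge|\langle u,Z\rangle|$. Every term of $G_T(Q_u)$ is nonnegative, and $\phi(q)\ge q^{1/p}-\theta$. Hence
$$\Phi_T\ge\sum_{J\in\mathcal J}\langle u,Z_{J,T}\rangle-2K\theta .$$
On the other hand, $\phi(q)\le q/(p\theta^{p-1})$ and $\log\det(I+M)\le\operatorname{tr}M$. By the choice of $\theta$,
$$\Phi_0\le\frac T\ell\phi(2b^p)+\frac{(C+1)^d}\eta=O\Big(\frac{T\ell^{d-1}}{\theta^{p-1}}+\frac{C^d\ell}\theta\Big)=O(K\theta).$$
Now sum Lemma 5 over $t$. Slots outside all cells leave $\Phi_t$ unchanged and have zero forecast. ∎

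*Proof of Theorem 2(a).* Partition $A\in\mathcal A_K$ into the maximal cells that it contains. At each scale other than the largest, an interval contributes at most two cells, since among three the middle one would not be maximal. The largest scale exceeds $T/(2K)$, so it has fewer than $2K$ cells in total. Lemmas 1 and 6 therefore bound the regret by $O(\sum_\ell K\theta_\ell)$.

At scales with $d=2$, we have $\ell\le\min\{T/K,T/C^2\}$ and
$$K\theta_\ell\le K^{3/4}(T\ell)^{1/4}+C\sqrt{K\ell}.$$
Both terms grow geometrically with the scale, and they sum to $O(\sqrt{KT})$.

At scales with $d=1$, we have $T/C^2<\ell\le T/K$ and
$$K\theta_\ell\le\sqrt{KT}+\sqrt{KC\ell}.$$
There are $O(\Lambda(C))$ such scales, and the second terms sum to $O(\sqrt{CT})$. This proves the regret bound.

It remains to bound the running time. The set $\mathcal Q_d$ is defined by semidefinite and linear constraints in $O(L^4)$ variables. Within its affine hull it contains a ball of inverse-polynomial radius, centered where $M$ is the moment matrix of a Gaussian with small variance. Its matrices have eigenvalues in $[1,1+(C+1)^d]$, and $\theta\ge1$. So $G_t$ is strongly concave with inverse-polynomial modulus, and both $G_t$ and the forecast have polynomially bounded derivatives in $Q$.

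The ellipsoid method [24] thus computes $w_t$ to within $1/T$ in $\ell_\infty$ in polynomial time. The vectors $\bar y_t$ and $g_t$ come from a linear program and its dual. Lemma 1 allows arbitrary forecasts and Lemma 6 allows arbitrary feedback, so the approximation adds only $O(1)$ to the regret. ∎

### E. Proof of Theorem 2(b)

We use the following result of Narayanan [16, Theorem 1]. For $m$ a power of four, there are pairwise independent uniform signs $\sigma_1,\dots,\sigma_m$ whose partial sums $S_j$ satisfy $\mathbb E\max_j|S_j|=\Omega(\sqrt m\log m)$.

Define $V(\sigma)=\max_j|S_j|-|S_m|$. Then $V(-\sigma)=V(\sigma)$. Moreover, some interval of $\sigma$ has sum at least $V(\sigma)$: for a maximizing $j$, take $[1,j]$ if $S_j\ge0$, and $(j,m]$ otherwise.

**Lemma 7.** *For every sufficiently large power of four $m$, there is a list $\sigma^1,\dots,\sigma^k\in\{\pm1\}^m$ whose uniformly random member satisfies $\mathbb E\sigma_i\sigma_j=0$ for $i\ne j$, and*
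$$\bar V:=\mathbb EV(\sigma)=\Omega(\sqrt m\log m).$$

*Proof.* Narayanan's distribution has both properties, because $\mathbb E|S_m|\le\sqrt m$. The distributions with $\mathbb E\sigma_i\sigma_j=0$ for all $i\ne j$ form a rational polytope. The linear function $\mathbb EV$ is maximized at a vertex. A vertex has rational probabilities, so it is uniform on a list with repetitions. ∎

From now on, identify the $2C$ files with the literals of $C$ Boolean variables. For an assignment $v\in\{\pm1\}^C$, let $v(x)\in\{\pm1\}$ be the value of the literal $x$. Renting and storing the $C$ true literals earns $v(x_t)/2$ in slot $t$.

*Proof of Theorem 2(b).* Let $\omega=\min\{T,(C/D)^2\}/K$. Theorem 1(a) supplies the term $\sqrt{CT}$, and it proves the whole claim when $\omega$ is bounded. So assume that $\omega$ is large. Let $m$ be the largest power of four with $m^4\le\omega$. Let $r$ be the largest odd integer with $r\le T/(Km)$, so that $r\ge T/(3Km)$.

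*The requests.* Split the first $Kmr$ slots into $Km$ consecutive groups of $r$ slots. Let $\operatorname{maj}_j(v,x)$ be the majority of the values $v(x_t)$ in group $j$. Let $\mathbb P_0$ be the law of i.i.d. uniform requests. Define $\mathbb P_1$ as follows.

1. Draw $v$ uniformly.
2. Form $\sigma\in\{\pm1\}^{Km}$ from $K$ independent blocks, each a uniform member of the list in Lemma 7 multiplied by an independent uniform sign.
3. Draw $x$ from $\mathbb P_0$ conditioned on $\operatorname{maj}_j(v,x)=\sigma_j$ for all $j$.

*The benchmark.* Store the true literals. In each block, rent during an interval of groups on which $\sigma$ has the largest sum. Given $v$ and $\sigma$, the expected sum of $v(x_t)$ over group $j$ is $\sigma_j$ times the mean absolute value of a sum of $r$ uniform signs. By (1), this mean is at least $\sqrt r/2$. So under $\mathbb P_1$ the benchmark earns, in expectation, at least
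$$\tfrac14K\bar V\sqrt r=\Omega(\sqrt{KT}\log\omega).\tag{4}$$

*The policy.* Let $(y_t,\rho_t)$ be its mean action. Since $\sum_iy_{t,i}\le C\rho_t$, its expected utility on $x$ is at most
$$W(x)=\sum_t\Big(y_{t,x_t}-\frac1{2C}\sum_iy_{t,i}\Big).$$
This function has degree at most $D$. Under $\mathbb P_0$ it is a martingale sum with increments in $[-1,1]$, so $\mathbb E_0W^2\le T$.

*The likelihood ratio.* We have
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_{v,\sigma}\prod_j\big(1+\sigma_j\operatorname{maj}_j(v,x)\big)=\sum_{U\subseteq[Km]}c_U\chi_U(x),$$
where $c_U=\mathbb E\prod_{j\in U}\sigma_j$ and $\chi_U=\mathbb E_v\prod_{j\in U}\operatorname{maj}_j(v,x)$. Averaging $\chi_U$ over the requests of any one group in $U$ gives zero. Hence the $\chi_U$ are orthogonal under $\mathbb P_0$, and those with $|U|>D$ are orthogonal to $W$.

Let $v,v'$ be independent uniform assignments, and put $\tau=\langle v,v'\rangle/C$. Given $v$ and $v'$, the pairs $(v(x_t),v'(x_t))$ are, under $\mathbb P_0$, independent pairs of uniform signs with correlation $\tau$. Majority has mean zero and norm one, so its Fourier expansion gives
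$$|\mathbb E_0[\operatorname{maj}_j(v,x)\operatorname{maj}_j(v',x)]|\le|\tau|.$$
Put $\varepsilon=1/(mK^{1/4})$. The choice of $m$ ensures that $\sqrt{D/C}\le\varepsilon$. For even $|U|\le D$, the moment bound for sums of uniform signs then gives
$$\mathbb E_0\chi_U^2\le\mathbb E\tau^{|U|}\le(D/C)^{|U|/2}\le\varepsilon^{|U|}.$$

Finally, $|c_U|\le1$, and $c_U=0$ unless $U$ meets every block in an even number of positions other than two. Since $m\varepsilon=K^{-1/4}$,
$$\sum_{|U|\le D}c_U^2\,\mathbb E_0\chi_U^2\le\Big(1+\sum_{s\ge4}\frac{(m\varepsilon)^s}{s!}\Big)^K\le\Big(1+\frac1K\Big)^K\le e .$$
By Cauchy–Schwarz, $\mathbb E_1W\le\sqrt{eT}$. Subtracting this from (4) proves the claim for large $\omega$. ∎

### F. Proof of Theorem 2(c)

Fix $m$ and take the list of Lemma 7. Let $f$ be the predicate on $k$ blocks of $m$ signs that accepts $(s^1,\dots,s^k)$ exactly when $\sum_iV(s^i)\ge k\bar V$.

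**Lemma 8.** *The predicate $f$ supports 3-wise uniformity.*

*Proof.* Apply a uniform cyclic shift to the list $(\sigma^1,\dots,\sigma^k)$, and multiply each block by an independent uniform sign. The result always satisfies $f$.

Consider a product of one, two or three distinct coordinates. If it uses an odd number of coordinates from some block, its mean is zero because of that block's sign. Otherwise it consists of two coordinates of one block, and its mean is zero by Lemma 7. ∎

*Proof of Theorem 2(c).* Suppose that a polynomial-time policy has regret at most $K\bar V/8$ for all large $C$. We construct a test that contradicts $H(\gamma)$ for $f$.

Given an instance with $C$ variables and $\lceil C^\gamma\rceil$ constraints, list the literals of the constraints in order. This is a sequence of $T=mK$ requests. Run the policy on it $C$ times with independent randomness. Accept if some run has net utility at least $K\bar V/16$.

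Suppose that an assignment satisfies half of the constraints. Store its true literals. Each satisfied constraint then yields utility at least $k\bar V/2$, using one rental period in each of its $k$ blocks. So the benchmark earns at least $K\bar V/4$, and the policy has expected utility at least $K\bar V/8$. Utility never exceeds $T/2$, so each run reaches the threshold with probability at least $\bar V/(8m)$. This is a positive constant, and the test accepts with probability $1-o(1)$.

Suppose instead that the instance is random. Given the past of one run, the next request is uniform over at least $2(C-km)$ files. The conditional expected utility in each slot is therefore at most
$$\frac C{2(C-km)}-\frac12=o(1).$$
The threshold is a fixed positive multiple of $T$. By the Azuma–Hoeffding inequality, one run reaches it with probability at most $e^{-c'T}$ for large $C$, where $c'>0$ depends only on $m$. A union bound over the $C\le T$ runs shows that the test rejects with probability $1-o(1)$.

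This contradicts $H(\gamma)$. Hence, for infinitely many $C$, the regret exceeds
$$K\bar V/8=\Omega(K\sqrt m\log m)=\Omega\big(\sqrt{KT}\log(T/K)\big).\qquad∎$$
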